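# Estimating Functions in the MapReduce Paradigm with Any Number of Sub-datasets: the Exact Information and the Cost of Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ observations are held in $K$ heterogeneous sub-datasets that share a parameter defined by an estimating function. Zhou and Song (2017) showed that, for $K=O(n^{1/2-\epsilon})$, a weighted meta estimator attains an information $j_{cd}$ at least as large as that of the full-data estimator. Later work reached $K=o(n^{2/3})$. This paper determines what can be attained for every $K\le n$, allowing nonlinear and non-smooth estimating functions and arbitrary sub-dataset sizes. We construct an estimator that is asymptotically normal and at least as efficient as the full-data estimator, with no condition on $K$. It attains $j_{cd}$ whenever $K=o(n)$, and this condition is necessary. When the sub-dataset distributions are sampled from an unknown population and overlap, we find the efficiency bound for all $K$ and show that the same estimator attains it. Unless reweighting is useless, the bound increases strictly with the sub-dataset size, so even pairs of observations beat the full-data estimator. For smooth estimating functions we also obtain the sharp constant for the information lost per sub-dataset. For a common mean it equals $\text{kurtosis}-\text{skewness}^2-1$ observations.

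## 1 Introduction

In the MapReduce paradigm, data batches are summarized separately in a Map-step, and the summaries are combined in a Reduce-step. Batches that come from different hospitals, regions or devices differ in distribution, and a good Reduce-step gives more weight to the more informative ones. The weights must be learned from the batches themselves, which becomes harder as the batches become smaller and more numerous.

Consider $n$ independent observations in $K$ sub-datasets. The $k$th consists of $W_{k1},\dots,W_{kn_k}$, drawn from an unknown distribution $P_k$. The distributions are linked only by a common parameter $\theta_0\in\mathbb R^p$ that satisfies $P_k\psi(\cdot\,;\theta_0)=0$. Here $\psi$ is a known $p$-dimensional estimating function and $Pf=\int f\,dP$. Write $\psi(w)=\psi(w;\theta_0)$ and $x^{\otimes2}=xx^T$, and put
$$
\lambda_P(\theta)=P\psi(\cdot\,;\theta),\quad s_P=-\dot\lambda_P(\theta_0),\quad v_P=P\psi^{\otimes2},\quad a_P=v_P^{-1}s_P,\quad j(P)=s_P^Tv_P^{-1}s_P .
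$$
A subscript $k$ refers to $P_k$. With $\bar s=\sum_kn_ks_k/n$ and $\bar v=\sum_kn_kv_k/n$, define
$$
j_{full,n}=\bar s^T\bar v^{-1}\bar s,\qquad j_{cd,n}=n^{-1}\sum_kn_kj(P_k). \tag{1}
$$
The first matrix is the Godambe information of the full-data estimator, which solves $\sum_{k,i}\psi(W_{ki};\theta)=0$. The second is the information obtained by giving sub-dataset $k$ the unknown optimal weight $a_k$.

Zhou and Song (2017, Theorems 3 and 5) proved that $j_{cd,n}\ge j_{full,n}$, and that their Rao-type confidence distribution estimator attains $j_{cd,n}$ when $K=O(n^{1/2-\epsilon})$ and $\min_kn_k\to\infty$. This leaves two questions.

(a) For which $K$ can $j_{cd,n}$ be attained?

(b) Beyond that range, what is the best attainable information, and can the full-data estimator still be beaten?

For identically distributed batches no weights are needed, and the restriction on $K$ can be relaxed by bias correction or further communication (Zhang et al., 2013; Huang and Huo, 2019; Jordan et al., 2019). Under heterogeneity, the closest result is that of Gu and Chen (2023). They attain $j_{cd,n}$ for smooth M-estimators when $K=o(n^{2/3})$, and they also allow batch-specific parameters. Guerre and Wang (2026) study the bias caused by estimated weights and allow the parameter to vary across batches. Both papers assume balanced sub-datasets whose sizes diverge.

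Bounded sizes lead to the problem of Neyman and Scott (1948). Its classical efficiency theory assumes a parametric model within each batch (Kiefer and Wolfowitz, 1956; Bickel and Klaassen, 1986). Without such a model, inverse-variance weighting can even be inconsistent (Carroll and Cline, 1988).

We answer both questions with one estimator, and our results concern four aspects.

(i) *Scalability.* The estimator is asymptotically normal and never less efficient than the full-data estimator, for any $K$ and any sizes (Theorem 1). It attains $j_{cd,n}$ when $K=o(n)$, and no weaker condition suffices for any estimator (Corollary 1).

(ii) *Optimality.* For $K$ as large as $n$, we identify the efficiency bound and attain it (Theorems 2 and 3).

(iii) *Strict gain.* The bound rises strictly with the sub-dataset size, from the full-data information to $j_{cd}$ (Theorem 4).

(iv) *Cost.* We find the sharp constant for the information lost per sub-dataset (Theorem 5).

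Several of our tools are borrowed. Leave-one-out weights come from jackknife instrumental variables (Phillips and Hale, 1977; Angrist et al., 1999), and series approximation of optimal weights comes from Newey (1990). Sample splitting is used as in Schick (1986) and Gu and Chen (2023), and rounding a pilot estimator is Le Cam's device. Hoeffding (1977) showed that, under moment restrictions, symmetric unbiased estimators of zero have leave-one-out form. Our Lemma 1 is an $L^2$ version of his theorem for mixtures.

Section 2 defines the information, and Section 3 defines the estimator. Section 4 states the main theorems. Sections 5 and 6 cover implementation and examples, and Section 7 concludes. The conditions and proofs are in the Appendix.

## 2 Leave-one-out estimating functions

Let $G$ be a population of distributions that satisfy conditions (C1) and (C2). Draw $P$ from $G$, and then draw $W_1,\dots,W_m$ independently from $P$. Let $E$ denote expectation under this joint law. The population versions of (1) are
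$$
j_{full}=(Es_P)^T(Ev_P)^{-1}Es_P,\qquad j_{cd}=Ej(P).
$$

Write $W_{-i}$ for the sample with $W_i$ removed. For bounded measurable $\mathbb R^p$-valued functions $b_i$, the sum
$$
\sum_{i=1}^mb_i(W_{-i})^T\psi(W_i) \tag{2}
$$
has mean zero given $P$, however poor the weights are. Let $\mathcal L_m$ be the $L^2$ closure of these sums. Let $h_m^\circ=\sum_ia_P^T\psi(W_i)$ be the oracle estimating function, and let $h_m^*$ be its componentwise orthogonal projection on $\mathcal L_m$. We define the *information at size $m$* by
$$
j_m=m^{-1}E(h_m^*)^{\otimes2}=j_{cd}-m^{-1}E(h_m^\circ-h_m^*)^{\otimes2}. \tag{3}
$$
Constant weights are allowed in (2), so $j_m\ge j_1=j_{full}$. Under symmetry, $j_m$ is a Godambe information built from posterior means.

**Proposition 1.** *Suppose that a measurable involution $w\mapsto w^*$ preserves $G$-almost every $P$, and that $\psi(W_1^*)=-\psi(W_1)$ almost surely. Then*
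$$
j_m=E(\tilde s^T\tilde v^{-1}\tilde s),\qquad\tilde s=E(s_P\mid W_1,\dots,W_{m-1}),\quad\tilde v=E(v_P\mid W_1,\dots,W_{m-1}).
$$

## 3 Leave-one-out meta estimation from parallel datasets

Let $r\ge2$ be the number of derivatives of the mean functions $\lambda_k$ in (C1). The function $\psi$ itself may be discontinuous. Fix $\eta$ with $1/(2r)<\eta<1/2$, and put
$$
\delta=n^{-\eta},\qquad M=\lceil\log n\rceil,\qquad\rho=M^{-2}.
$$
Call a sub-dataset *small* if $n_k\le M$ and *large* otherwise.

For each $m$, fix measurable functions $\phi_{m1}=1,\phi_{m2},\dots$ of $m-1$ observations. They are bounded by one, and their span is dense in $L^2(\nu)$ for every probability measure $\nu$. The indicators of a countable generating algebra will do. For $m=1$ they all equal one.

### 3.1 The Map-step

Let $\tilde\theta$ be a pilot estimator with $\tilde\theta-\theta_0=o_p(\delta)$. Proposition 2 supplies one. Draw $\xi$ uniformly from $[0,1]^p$, independently of the data, and let $t$ be the point of the lattice $\delta(\xi+\mathbb Z^p)$ nearest to $\tilde\theta$. The *nodes* are the points $t+\delta z$ with $z\in\{0,\dots,r-1\}^p$.

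Split sub-dataset $k$ into two halves whose sizes differ by at most one, and put $\epsilon_k=n_k^{-1/4}$. On each half, let $\hat v$ be the average of $\psi(W;t)^{\otimes2}$. Let $\hat s$ be the matrix whose $l$th column is the average of $-\{\psi(W;t+\epsilon_ke_l)-\psi(W;t)\}/\epsilon_k$, where $e_l$ is the $l$th unit vector. Each observation $i$ in the *other* half receives the weight $\hat a_{ki}=\hat v^{-1}\hat s$. The weight is set to zero if it is undefined or its norm exceeds $\log n_k$.

For a large sub-dataset put $A_{ki}=\hat a_{ki}$. For a small one of size $m$ put
$$
A_{ki}=\big(\hat a_{ki},\ \phi_{m1}(W_{k,-i})I,\ \dots,\ \phi_{mM}(W_{k,-i})I\big).
$$
Sub-dataset $k$ reports the values at the nodes of
$$
\Psi_k(\theta)=\sum_iA_{ki}^T\psi(W_{ki};\theta).
$$

### 3.2 The Reduce-step

Small sub-datasets of equal size are pooled to estimate a ridge version of Hansen's (1982) optimal weighting. For $m\le M$, define
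$$
\hat\Omega_m=\frac1n\sum_{k:n_k=m}\Psi_k(t)^{\otimes2},\qquad
\hat D_me_l=-\frac1{n\delta}\sum_{k:n_k=m}\{\Psi_k(t+\delta e_l)-\Psi_k(t)\},
$$
and $\hat B_m=(\hat\Omega_m+\rho I)^{-1}\hat D_m$. For $m>M$ put $\hat B_m=I$. The combined estimating function is
$$
\hat U(\theta)=n^{-1}\sum_k\hat B_{n_k}^T\Psi_k(\theta).
$$
Let $\hat U^\circ$ be the polynomial, of degree at most $r-1$ in each coordinate, that interpolates $\hat U$ at the nodes. The estimator $\hat\theta$ minimizes $|\hat U^\circ(\theta)|$ over the cube $|\theta-t|_\infty\le\delta$.

For inference, let $\hat J$ be the symmetric part of the matrix with columns $-\{\hat U(t+\delta e_l)-\hat U(t)\}/\delta$, and put
$$
\hat\Sigma=\hat J^{-1}\Big(\hat J-\rho\sum_{m\le M}\hat B_m^T\hat B_m\Big)\hat J^{-1}.
$$

## 4 Large sample properties

### 4.1 Consistency and asymptotic normality

In the first theorem the $P_k$ are nonrandom. They may change with $n$, as may $\theta_0$, so the conclusions are uniform over all arrays that satisfy the conditions with given constants. Matrix inequalities are in the positive semidefinite order.

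**Theorem 1.** *Assume (C1)–(C3), with any $K\le n$ and any sizes $n_k$. There are matrices $\Sigma_n$, nonrandom given $\xi$, such that $\hat\Sigma-\Sigma_n=o_p(1)$ and*
$$
n^{1/2}\Sigma_n^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I).
$$
*They satisfy*

(a) $j_{full,n}-o(1)I\le\Sigma_n^{-1}\le j_{cd,n}$;

(b) $\Sigma_n^{-1}\ge j_{cd,n}-\{C(K/n)^{1/3}+o(1)\}I$.

*In particular, $n^{1/2}j_{cd,n}^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I)$ whenever $K=o(n)$.*

To find the exact variance when $K$ is of order $n$, we use the sampling model (H) of Appendix A. In this model the $P_k$ are drawn from an unknown population $G$, and $\pi_m$ is the limiting fraction of observations that lie in sub-datasets of size $m$. The $\pi_m$ may sum to less than one, because bounded and diverging sizes may be mixed. Put
$$
j_*=\sum_{m\ge1}\pi_mj_m+\Big(1-\sum_{m\ge1}\pi_m\Big)j_{cd}. \tag{4}
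$$

**Theorem 2.** *Under (H), $n^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,j_*^{-1})$ and $\hat\Sigma\xrightarrow{p}j_*^{-1}$.*

### 4.2 Asymptotic efficiency

A *local alternative* is a sequence of models with true parameter $\theta_n=\theta_0+n^{-1/2}u$ and independent random distributions $P_k$, subject to two requirements. First, (C1)–(C3) hold at $\theta_n$, for some fixed constants, with probability tending to one. Second, the law of the data is contiguous to its law under (H).

An estimator $T_n$ is *regular* if $n^{1/2}(T_n-\theta_n)$ has the same limit law under all local alternatives. It may be randomized and may use all the raw data.

**Theorem 3.** *Assume (H) and (C4). Then $\hat\theta$ is regular, and the limit law of every regular estimator is the convolution of $\mathcal N(0,j_*^{-1})$ with a probability measure.*

Thus $j_*$ is the efficiency bound, and $\hat\theta$ attains it. The next theorem locates the bound between the two informations in (1).

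**Theorem 4.** *Let $G$ be as in Section 2, and let $u\in\mathbb R^p$.*

(a) *We have $j_{full}=j_1\le j_2\le\dots\le j_{cd}$ and $j_{cd}-j_m\le Cm^{-1/3}I$.*

(b) *If $a_Pu$ is almost surely constant, then $u^Tj_mu=u^Tj_{cd}u$ for all $m$. Otherwise $u^Tj_2u>u^Tj_1u$, and under (C4)(i) the sequence $u^Tj_mu$ is strictly increasing.*

**Corollary 1.** *Let $\max_kn_k=o(n)$. Suppose that some population $G$ as in (H) satisfies (C4) and has nonconstant $a_P$. Then the following are equivalent.*

(i) *Some estimator satisfies $n^{1/2}j_{cd,n}^{1/2}(T_n-\theta_0)\xrightarrow{d}\mathcal N(0,I)$ along every array of distributions that satisfies (C1)–(C3).*

(ii) *$K=o(n)$.*

**Remark 1.** Reweighting gains nothing exactly when the weights $a_P$ are constant. This corrects the equality criterion in Theorem 5 of Zhou and Song (2017), which includes the case of equal Godambe informations. Two equally large sub-datasets with $(s,v)=(1,1)$ and $(2,4)$ both have information one, but $j_{full,n}=0.9$.

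**Remark 2.** Some overlap condition such as (C4)(i) is needed for strictness. If $G$ consists of two mutually singular distributions, one observation reveals $P$, and $j_2=j_{cd}$.

### 4.3 The cost of a sub-dataset

With $K$ sub-datasets of size $m$, the total information is $nj_{cd}-Km(j_{cd}-j_m)$. Each sub-dataset therefore costs $m(j_{cd}-j_m)$. For smooth $\psi$ and a unit vector $u$, define
$$
\zeta_P=-\dot\psi u-\psi\psi^Ta_Pu,\qquad\zeta_P^\perp=\zeta_P-P(\zeta_P\psi^T)v_P^{-1}\psi,\qquad\kappa_u(P)=P\{(\zeta_P^\perp)^Tv_P^{-1}\zeta_P^\perp\}.
$$
Here $\dot\psi$ is the Jacobian in $\theta$ at $\theta_0$. A term of similar form appears in the many-moment variance of Newey and Windmeijer (2009).

**Theorem 5.** (a) *Suppose that $G$-almost every $P$ satisfies (C1), (C2) and (C5). Then, for $m\ge2$ and a constant $C$ that does not depend on $G$,*
$$
m\,u^T(j_{cd}-j_m)u\le E\kappa_u(P)+Cm^{-1/2}.
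$$

(b) *Let $P_0$ satisfy the same conditions, and let $0<\epsilon<1/2$. There is a population $G$ with mean $P_0$ that satisfies (C4), is supported on distributions with $P\psi=0$ and $|dP/dP_0-1|\le\epsilon$, and has*
$$
\liminf_{m\to\infty}m\,u^T(j_{cd}-j_m)u\ge\kappa_u(P_0)-\epsilon .
$$

Since $\kappa_u(P)\to\kappa_u(P_0)$ as $\epsilon\to0$, the constant in (a) is sharp at every $P_0$.

## 5 Implementation

A suitable pilot always exists.

**Proposition 2.** *Assume (C1)–(C3). Clip each coordinate of $\psi$ to $[-n^{1/2},n^{1/2}]$. Let $\tilde\theta$ minimize the norm of the full-data average of the clipped function over a grid in $\Theta$ of mesh $\delta/\log n$. Then $\tilde\theta-\theta_0=o_p(\delta)$.*

The estimator can be computed in three ways.

1. *With a broadcast pilot.* Each sub-dataset sends $O(\log n)$ numbers. If $K=o(n)$, all sub-datasets may be treated as large, and $pr^p$ numbers suffice (see the end of B.1).

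2. *In one job, with local pilots.* Suppose that local estimators satisfy $\max_k|\hat\theta_k-\theta_0|=o_p(\delta)$. Each sub-dataset rounds its own estimate, using a shared $\xi$. By Step 1 of B.1, all obtain the same $t$ with probability tending to one. For equal sizes $m$ and a maximal local error $O_p\{(m^{-1}\log n)^{1/2}\}$, a suitable $\eta$ covers $K\le n^{1-1/r-\epsilon}$ with the same short messages.

3. *In one job, for any $K$.* Each sub-dataset sends its clipped sums and its report for every possible $t$. This takes $n^{p\eta}$ numbers, up to logarithmic factors. The exponent can be made arbitrarily small when the $\lambda_k$ have uniformly bounded derivatives of every order. Grid-based one-shot messages were used earlier by Salehkaleybar et al. (2021).

## 6 Several examples

### 6.1 A common mean

Let $\psi(w;\theta)=w-\theta$. Then $j(P)=1/v_P$ and $\zeta_P=1-\psi^2/v_P$, so
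$$
\kappa_1(P)=(\gamma_4-\gamma_3^2-1)\,j(P),
$$
where $\gamma_3$ and $\gamma_4$ are the standardized third and fourth moments. At the normal distribution each sub-dataset costs two observations. This matches the loss of the estimator of Neyman and Scott (1948), but here normality is not assumed by the estimator.

For an exact calculation, let the errors in a sub-dataset be uniform on $[-1,1]$ or on $[-c,c]$, each with probability $1/2$, where $c>1$. Proposition 1 gives
$$
j_m=\frac32\left\{\frac{(1+x)^2}{1+c^2x}+\frac{1-x}{c^2}\right\},\qquad x=c^{1-m}.
$$
For $c=3$, the values at $m=1,2,3,4$ are $3/5$, $7/9$, $29/27$ and $37/27$, and $j_{cd}=5/3$. As $c\to\infty$, we have $j_2/j_{full}\sim c/4$. The gain from pairs over the full-data estimator can thus be arbitrarily large.

### 6.2 Generalized estimating equations

Let $W$ be one subject's record and let $\psi$ be the GEE function with a fixed working correlation. The true correlations may differ across sub-datasets. A smooth link and variance function, bounded covariates and cluster sizes, and twelve bounded moments give the smoothness and moment parts of (C1), (C2) and (C5). Proposition 1 applies to a linear model with symmetric errors.

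### 6.3 Quantile regression

Let $\psi(w;\theta)=x\{1(y\le x^T\theta)-\tau\}$, with bounded covariates whose second moment matrices are uniformly positive definite. Suppose that the conditional densities have $r-1$ continuous, uniformly bounded derivatives and are bounded away from zero near the $\tau$th quantile. Then (C1)–(C3) hold with $\alpha=1/2$, for an interior $\theta_0$. If the measure $\mu$ in (C4)(i) has an equally smooth conditional density, then (C4)(ii) holds with a class of smooth functions. Theorems 1–4 therefore cover this non-smooth case.

## 7 Concluding remarks

The efficiency gain found by Zhou and Song (2017) is available in full exactly when $K=o(n)$. For larger $K$, the part that remains is given by (4).

The results have several limitations. They do not cover batch-specific parameters inside $\psi$, or the Cox partial likelihood, whose score is not a sum of independent terms. For very large $K$, the estimator needs either a broadcast pilot or longer messages than a weighted average. Theorem 5 lets $m$ grow after $n$ and requires a smooth $\psi$. Finally, the tuning in Section 3 was chosen for the proofs, and we have not studied it numerically.

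## Appendix A Notation and conditions

The sample space is standard Borel, and $\Theta\subset\mathbb R^p$ is a known compact cube. The function $\psi$ is jointly measurable and is set to zero for $\theta\notin\Theta$. We write $\psi(\theta)$ for $\psi(\cdot\,;\theta)$ and $|\cdot|$ for the Euclidean or Frobenius norm. The constants $r\ge2$, $\alpha\in(0,1]$ and $c_0,C_0>0$ do not depend on $n$ or $k$, and $C$ is a generic constant. The symbols $O^*$ and $O_p^*$ denote orders up to a power of $\log n$.

Conditions (C1) and (C2) are imposed on each $P=P_k$.

**(C1)** The point $\theta_0\in\Theta$ is at distance at least $c_0$ from the boundary, and $\lambda_P(\theta_0)=0$. The function $\lambda_P$ has continuous partial derivatives up to order $r$ on $\Theta$, bounded by $C_0$.

**(C2)** We have $v_P\ge c_0I$. For all $\theta,\theta'\in\Theta$, $P|\psi(\theta)|^4\le C_0$ and $P|\psi(\theta)-\psi(\theta')|^2\le C_0|\theta-\theta'|^{2\alpha}$.

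**(C3)** For all $\theta\in\Theta$, $|n^{-1}\sum_kn_k\lambda_k(\theta)|\ge c_0|\theta-\theta_0|$.

**(H)** The parameter $\theta_0$ is fixed, and the $P_k$ are independent draws from a fixed population $G$. Almost every $P$ satisfies (C1) and (C2), and $|E\lambda_P(\theta)|\ge2c_0|\theta-\theta_0|$ on $\Theta$. The sizes are nonrandom with $\max_kn_k=o(n)$, and $\pi_{nm}=m\,\#\{k:n_k=m\}/n\to\pi_m$ for each $m$.

**(C4)** (i) There are $\epsilon_0>0$ and a probability measure $\mu$ such that $P\ge\epsilon_0\mu$ for $G$-almost every $P$. The covariance matrix of $\psi$ under $\mu$ is nonsingular.

(ii) There is a countable class $\mathcal F$ of bounded measurable functions that contains $1$, is closed under rational linear combinations, and is dense in $L^2(\nu)$ for every probability measure $\nu$. For each $f\in\mathcal F$, the maps $\theta\mapsto P\{f\psi(\theta)\}$ and $\theta\mapsto\mu\{f\psi(\theta)\}$ have continuous partial derivatives up to order $r$ on $\Theta$, bounded uniformly in $P$.

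**(C5)** The function $\psi(w;\cdot)$ is $r$ times continuously differentiable on $\Theta$. The supremum over $\Theta$ of the norm of each derivative of order at most $r$ has $P$-mean at most $C_0$. Also $P(|\psi|^{12}+|\dot\psi|^6)\le C_0$.

Under (C4)(i) and (C5), part (ii) of (C4) follows by dominated convergence.

## Appendix B Proofs of the main theorems

### B.1 Proof of Theorem 1

*Step 1: the lattice point.* Partition $\mathbb R^p$ into the cubes of side $\delta$ centred at the lattice points. The probability that $\theta_0$ lies within $x\delta$ of the boundary of its cube is at most $2px$. Since $\tilde\theta-\theta_0=o_p(\delta)$, the point $t$ is the lattice point nearest to $\theta_0$ with probability tending to one.

We may therefore condition on $\xi$ and treat $t$ as nonrandom, with $|t-\theta_0|_\infty\le\delta/2$. All bounds below are uniform in such $t$. Now $A_{ki}$ is a function of $W_{k,-i}$, and $|A_{ki}|=O^*(1)$.

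*Step 2: the weights.* For $n_k$ larger than a constant, (C1) and (C2) give
$$
E|\hat v-v_k|^2\le C(n_k^{-1}+\delta^{2\alpha}),\qquad E|\hat s-s_k|^2\le C(n_k^{-1}\epsilon_k^{-2}+\epsilon_k^2+\delta^2).
$$
On the event where $|\hat v-v_k|\le c_0/2$ and $|\hat s-s_k|\le1$, no truncation occurs, and $|\hat a_{ki}-a_k|\le C(|\hat v-v_k|+|\hat s-s_k|)$. Off this event the error is at most $C\log n_k$. Chebyshev's inequality gives
$$
E|\hat a_{ki}-a_k|^2\le C(\log n_k)^2(n_k^{-1/2}+\delta^{2\alpha}).
$$
For bounded $n_k$ the weights are bounded. Hence, for every $k$,
$$
E|\hat a_{ki}-a_k|^2\le C(n_k^{-1/3}+\delta^\alpha),\qquad
E\Big|\sum_i(\hat a_{ki}-a_k)^T\psi(W_{ki})\Big|^2\le Cn_k(n_k^{-1/3}+\delta^\alpha). \tag{B1}
$$
The second bound follows from the first by splitting the sum into its two halves and conditioning each half on the other.

*Step 3: the information inequalities.* Put $h_k=\sum_ia_k^T\psi(W_{ki})$. For $m\le M$, define
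$$
\Omega_m=\frac1n\sum_{k:n_k=m}E\Psi_k(\theta_0)^{\otimes2},\qquad D_m=\frac1n\sum_{k:n_k=m}\sum_i(EA_{ki})^Ts_k,\qquad B_m=(\Omega_m+\rho I)^{-1}D_m .
$$
Given $W_{k,-i}$, the vector $\psi(W_{ki})$ has mean zero and variance $v_k$. Therefore $E\{\Psi_k(\theta_0)h_k^T\}=\sum_i(EA_{ki})^Ts_k$. Completing the square shows that, for every matrix $\beta$,
$$
\begin{aligned}
D_m^TB_m&\ge\beta^TD_m+D_m^T\beta-\beta^T(\Omega_m+\rho I)\beta\\
&=\frac1n\sum_{k:n_k=m}\Big[m\,j(P_k)-E\{\beta^T\Psi_k(\theta_0)-h_k\}^{\otimes2}\Big]-\rho\beta^T\beta ,
\end{aligned} \tag{B2}
$$
with equality at $\beta=B_m$. Define
$$
U_0=\frac1n\Big\{\sum_{\rm small}B_{n_k}^T\Psi_k(\theta_0)+\sum_{\rm large}h_k\Big\},\qquad
J_n=\sum_{m\le M}D_m^TB_m+\frac1n\sum_{\rm large}n_kj(P_k).
$$
Then
$$
V_n:=n\operatorname{Var}(U_0)=J_n-\rho\sum_{m\le M}B_m^TB_m\le J_n.
$$
Set $\Sigma_n=J_n^{-1}V_nJ_n^{-1}$.

First choose $\beta$ in (B2) so that $A_{ki}\beta=c:=\bar v^{-1}\bar s$, which is possible because $\phi_{m1}=1$. For large sub-datasets, use $j(P_k)\ge c^Ts_k+s_k^Tc-c^Tv_kc$. Summing gives
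$$
J_n\ge j_{full,n}-M\rho\,c^Tc=j_{full,n}-o(1).
$$
By (C2) and (C3), the eigenvalues of $J_n$ are therefore bounded away from zero.

Next choose $\beta$ so that $A_{ki}\beta=\hat a_{ki}$. By (B1) and the inequality $n^{-1}\sum_kn_k^{2/3}\le(K/n)^{1/3}$,
$$
J_n\ge j_{cd,n}-\{C(K/n)^{1/3}+o(1)\}I.
$$

Finally, $\operatorname{Cov}(U_0,\sum_kh_k)=J_n$ and $\operatorname{Var}(\sum_kh_k)=nj_{cd,n}$. The Cauchy–Schwarz inequality gives $V_n\ge J_nj_{cd,n}^{-1}J_n$. Thus $J_n\le\Sigma_n^{-1}\le j_{cd,n}$, which proves (a) and (b).

*Step 4: expansion at the nodes.* For small sub-datasets, $\Psi_k(\theta)$ has fourth moment $O^*(1)$, and the $\Psi_k$ are independent. By (C1) and (C2), $\hat\Omega_m$ has bias $O^*(\delta^\alpha)$ and standard deviation $O^*(n^{-1/2})$. Likewise $\hat D_m$ has bias $O^*(\delta)$ and standard deviation $O^*(n^{-1/2}\delta^{-1})$. Both $\rho^{-1}$ and the number of small sizes are $O^*(1)$. Hence
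$$
\sum_{m\le M}|B_m|=O^*(1),\qquad\sum_{m\le M}|\hat B_m-B_m|=O_p^*(n^{-\gamma}),\qquad\gamma=\min(\alpha\eta,\tfrac12-\eta)>0. \tag{B3}
$$
For $m\le M$, the sum $n^{-1}\sum_{k:n_k=m}\Psi_k(\theta_0)$ has mean zero and $L^2$ norm $O^*(n^{-1/2})$. Using (B3) for the small sub-datasets and (B1) for the large ones, we obtain
$$
\hat U(\theta_0)=U_0+o_p(n^{-1/2}).
$$

Define
$$
\Lambda(\theta)=n^{-1}\sum_{k,i}\hat B_{n_k}^TA_{ki}^T\lambda_k(\theta),\qquad d_{ki}=\psi(W_{ki};\theta)-\lambda_k(\theta)-\psi(W_{ki}).
$$
At a node $\theta$, the vector $d_{ki}$ has mean zero, is independent of $A_{ki}$, and satisfies $E|d_{ki}|^2\le C\delta^{2\alpha}$. It follows that $\sum_iA_{ki}^Td_{ki}$ has mean zero and second moment $O^*(n_k\delta^{2\alpha})$. For small sub-datasets this holds because $n_k\le M$. For large ones it follows by conditioning on halves. Therefore, at every node,
$$
\hat U(\theta)=U_0+\Lambda(\theta)+o_p(n^{-1/2}). \tag{B4}
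$$

The function $\Lambda$ vanishes at $\theta_0$, and its derivatives up to order $r$ are uniformly $O_p^*(1)$. For $m\le M$, we have $n^{-1}\sum_{k:n_k=m}\sum_iA_{ki}^Ts_k=D_m+O_p^*(n^{-1/2})$. Together with (B1) and (B3), this gives $-\dot\Lambda(\theta_0)=J_n+o_p(1)$.

*Step 5: the limit.* Interpolation at the nodes reproduces polynomials of total degree at most $r-1$. Its Lagrange basis is bounded on the cube $|\theta-t|_\infty\le\delta$. By Taylor's theorem, the interpolation error for $\Lambda$ on the cube is $O_p^*(\delta^r)$, which is $o_p(n^{-1/2})$ because $r\eta>1/2$. Hence, uniformly on the cube,
$$
\hat U^\circ(\theta)=U_0-J_n(\theta-\theta_0)+o_p(n^{-1/2}+|\theta-\theta_0|).
$$

Since $U_0=O_p(n^{-1/2})=o_p(\delta)$, the point $\theta_0+J_n^{-1}U_0$ lies in the cube with probability tending to one. At that point $\hat U^\circ$ is $o_p(n^{-1/2})$, so the same holds at the minimizer $\hat\theta$. It follows that
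$$
\hat\theta-\theta_0=J_n^{-1}U_0+o_p(n^{-1/2}).
$$

The vector $nU_0$ is a sum of at most $n$ independent centred terms, one for each small sub-dataset and one for each observation in a large sub-dataset. Each term has fourth moment $O^*(1)$, and $V_n$ is bounded below. Lyapunov's theorem gives the normal limit. Taking differences in (B4) gives $\hat J=J_n+o_p(1)$, and (B3) then gives $\hat\Sigma=\Sigma_n+o_p(1)$.

The inequality $n_k>M$ for large sub-datasets was used only to obtain $n^{-1}\sum_{\rm large}n_k^{2/3}\to0$. If $K=o(n)$, this holds even when all sub-datasets are treated as large, as claimed in Section 5. ∎

### B.2 Proof of Theorem 2

Because $\max_kn_k=o(n)$, Chebyshev's inequality gives $n^{-1}\sum_kn_k\dot\lambda_k(\theta)\xrightarrow{p}E\dot\lambda_P(\theta)$. The convergence is uniform on $\Theta$, since these functions are uniformly Lipschitz. Hence (C3) holds with probability tending to one, and the proof of Theorem 1 applies conditionally on the $P_k$. It remains to show that $J_n$ and $V_n$ converge in probability to $j_*$.

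Let $J_n(\rho')$ denote $J_n$ computed with ridge $\rho'\in\{\rho,\rho/2\}$, and fix an integer $M_0$. By (B1) and (B2), the contribution of the sizes above $M_0$ differs from $n^{-1}\sum_{n_k>M_0}n_kj(P_k)$ by at most $CM_0^{-1/3}+o(1)$. This last sum converges in probability to $(1-\sum_{m\le M_0}\pi_m)j_{cd}$.

Now fix $m\le M_0$. The matrices $\Omega_m$ and $D_m$ differ from their $G$-expectations by $O_p^*(n^{-1/2})$. Replacing them by these expectations changes $D_m^T(\Omega_m+\rho'I)^{-1}D_m$ by $o_p(1)$. By (B2), the resulting matrix is the maximum over $\beta$ of
$$
\pi_{nm}\Big[j_{cd}-m^{-1}E\{\beta^T\Psi(\theta_0)-h_m^\circ\}^{\otimes2}\Big]-\rho'\beta^T\beta,
$$
where $\Psi$ is the report of a generic sub-dataset of size $m$. The components of $\Psi(\theta_0)$ lie in $\mathcal L_m$. By (3), the maximum is at most $\pi_{nm}j_m$.

For the reverse bound, note that $h_m^*$ is symmetric in the observations, because $h_m^\circ$ is symmetric and $\mathcal L_m$ is invariant under permutations. Averaging over permutations shows that each component of $h_m^*$ is a limit of sums (2) with a common function $b_i=b$. Also
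$$
\Big\|\sum_ib(W_{-i})^T\psi(W_i)\Big\|_{L^2}\le Cm\,\|b(W_{-1})\|_{L^2}.
$$
So $b$ may be taken to be a finite combination of the $\phi_{ml}$, with vector coefficients. The corresponding $\beta$ is available for large $n$, and $\rho'\beta^T\beta\to0$. The maximum therefore tends to $\pi_mj_m$.

Letting $M_0\to\infty$ gives $J_n(\rho')\xrightarrow{p}j_*$ for both values of $\rho'$. Finally, apply (B2) with ridge $\rho/2$ and $\beta=B_m$. This gives
$$
0\le J_n-V_n=\rho\sum_mB_m^TB_m\le2\{J_n(\rho/2)-J_n(\rho)\}\xrightarrow{p}0 .\qquad∎
$$

### B.3 Proof of Theorem 3

Under a local alternative, contiguity gives $\tilde\theta-\theta_n=o_p(\delta)$ and $\hat\Sigma\xrightarrow{p}j_*^{-1}$. The proof of Theorem 1, applied conditionally on the $P_k$, then shows that $\hat\theta$ is regular. We turn to the lower bound.

*Step 1: perturbed distributions.* Approximate $\psi$ in $L^2(\mu)$ by an element of $\mathcal F^p$, centre it, and apply a linear map. By (C4), this yields a vector $f$ of functions in the real span of $\mathcal F$ with $\mu f=0$ and $\mu(\psi f^T)=I$.

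Put $\Gamma(\theta)=\mu\{\psi(\theta)f^T\}$. For bounded $g$ and $\theta$ near $\theta_0$, define
$$
P^g=(1+g-Pg)P,\qquad P^{g,\theta}=P^g-\{\Gamma(\theta)^{-1}P^g\psi(\theta)\}^Tf\cdot\mu .
$$
The measure $P^{g,\theta}$ has mass one, and $P^{g,\theta}\psi(\theta)=0$. We have $|P^g\psi(\theta)|\le C(\|g\|_\infty+|\theta-\theta_0|)$ and $\mu\le P/\epsilon_0$. So there is $\epsilon_1>0$ such that $1/2\le dP^{g,\theta}/dP\le3/2$ whenever $\|g\|_\infty\le\epsilon_1$ and $|\theta-\theta_0|\le\epsilon_1$.

Fix $m$. For a measurable set $A$ of distributions with $G(A)>0$, and for $g\in\mathcal F$ with $\|g\|_\infty\le\epsilon_1$, define
$$
\dot\ell_m=E\Big\{\sum_is_P^Tf(W_i)\frac{d\mu}{dP}(W_i)\,\Big|\,W_1,\dots,W_m\Big\},
$$
$$
y_{A,g}=E\Big\{\frac{1_A(P)}{G(A)}\prod_i\frac{dP^{g,\theta_0}}{dP}(W_i)\,\Big|\,W_1,\dots,W_m\Big\}-1 .
$$
These functions are bounded, symmetric and centred.

**Lemma 1.** *Each component of $\dot\ell_m-h_m^*$ lies in the closed linear span of the $y_{A,g}$.*

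*Proof.* Let $e$ be such a component. Since $\mu(\psi f^T)=I$, a sum (2) has the same covariance with $\dot\ell_m$ as with $h_m^\circ$, namely $\sum_iE(s_P^Tb_i)$. Hence $e\perp\mathcal L_m$.

Let $h$ be the residual of $e$ after projection on the closed span of the $y_{A,g}$. It is a symmetric, centred function of the observations. It suffices to prove that $h\in\mathcal L_m$, for then $Eh^2=E(he)=0$.

Orthogonality to $y_{A,g}$ for all $A$ shows that, for $G$-almost every $P$, we have $(P^{g,\theta_0})^{\otimes m}h=0$ for all the countably many admissible $g$. Fix such a $P$ with $h\in L^2(P^{\otimes m})$. Define an operator on $L^2(P)$ by
$$
\Pi x=\psi^T\mu(fx).
$$
Its norm is bounded uniformly in $P$, because $\mu\le P/\epsilon_0$. It satisfies $P^{g,\theta_0}x=P^g\{(I-\Pi)x\}$. With $\tilde h=(I-\Pi)^{\otimes m}h$, it follows that
$$
\big\langle\tilde h,\ (1+g-Pg)^{\otimes m}\big\rangle_{L^2(P^{\otimes m})}=0. \tag{B5}
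$$
For any $g\in\mathcal F$, equation (B5) holds for $\tau g$ when $\tau$ is small and rational. Its left side is then a polynomial in $\tau$, so (B5) holds for $g$ itself. By density, homogeneity and continuity, $\langle\tilde h,x^{\otimes m}\rangle=0$ for every $x\in L^2(P)$. Since $\tilde h$ is symmetric, polarization gives $\tilde h=0$.

Let $\Pi_i$ denote $\Pi$ acting on coordinate $i$. Telescoping gives
$$
h=\{I-(I-\Pi)^{\otimes m}\}h=\sum_i\Pi_i\prod_{l<i}(I-\Pi_l)h=\sum_ib_i(W_{-i})^T\psi(W_i).
$$
The functions $b_i$ are built from $h$, $\psi$, $f$ and $\mu$, so they do not depend on $P$. They satisfy $P^{\otimes(m-1)}|b_i|^2\le CP^{\otimes m}h^2$. Integrating over $G$ gives $E|b_i|^2<\infty$, and truncating the $b_i$ shows that $h\in\mathcal L_m$. ∎

*Step 2: a family of local alternatives.* Fix $M_0$. For each $m\le M_0$, choose finitely many pairs $(A_{ml},g_{ml})$, and let $y_m$ be the vector of the corresponding functions $y_{A,g}$. Also choose a measurable map $P\mapsto\gamma_P\in\mathcal F^p$ that takes finitely many values.

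Given $u\in\mathbb R^p$ and numbers $c_{ml}\ge0$, put $\theta_n=\theta_0+n^{-1/2}u$ and generate the sub-datasets independently as follows.

- Let $n_k=m\le M_0$. For each $l$, with probability $n^{-1/2}c_{ml}$, draw $P$ from $G(\cdot\mid A_{ml})$ and set $P_k=P^{g_{ml},\theta_n}$. With the remaining probability, draw $P$ from $G$ and set $P_k=P^{0,\theta_n}$.
- Let $n_k>M_0$. Draw $P$ from $G$ and set $P_k=P^{g,\theta_n}$ with $g=n^{-1/2}u^T\gamma_P$.

The density bounds and (C4)(ii) give (C1) and (C2) at $\theta_n$, with changed constants. The sub-datasets that use some $g_{ml}$ hold a fraction $O_p(n^{-1/2})$ of the data. In all the others, $\dot\lambda_k$ and $v_k$ differ uniformly by $o(1)$ from their values under $P$. As in B.2, $n^{-1}\sum_kn_k\dot\lambda_k\to E\dot\lambda_P$ uniformly in probability.

By (H), $|E\lambda_P(\theta)-E\lambda_P(\theta_n)|\ge|\theta-\theta_n|/C$ on $\Theta$ for large $n$. Near $\theta_0$ this follows from the nonsingularity of $Es_P$, and elsewhere from the lower bound in (H). So (C3) holds with probability tending to one. Also $j_{cd,n}\xrightarrow{p}j_{cd}$.

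We compute likelihood ratios against (H) in the enlarged experiment that also reveals $P$ whenever $n_k>M_0$. Recall that $P\psi(\theta_n)=-n^{-1/2}s_Pu+O(n^{-1})$. A sub-dataset of size $m\le M_0$ therefore contributes the factor
$$
1+n^{-1/2}(u^T\dot\ell_m+c_m^Ty_m)+O(n^{-1}).
$$
Each observation in a larger sub-dataset contributes $1+n^{-1/2}u^T\sigma_P+O(n^{-1})$, where
$$
\sigma_P=\gamma_P-P\gamma_P+\{s_P-P(\psi\gamma_P^T)\}^Tf\,\frac{d\mu}{dP}.
$$
All these scores are bounded and centred, and the remainders are uniform and centred. Write $\vartheta=(u,c)$. The central limit theorem, applied conditionally on the revealed distributions, shows that the log likelihood ratio is
$$
\vartheta^T\Delta_n-\tfrac12\vartheta^T\mathcal I\vartheta+o_p(1),\qquad\Delta_n\xrightarrow{d}\mathcal N(0,\mathcal I),
$$
for a fixed matrix $\mathcal I$. These sequences are thus contiguous to (H) and are local alternatives.

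Let $Q=(Q_m)_{m\le M_0}$ be any real matrix with $p$ columns. On the subspace $c=Qu$, we have $\vartheta^T\mathcal I\vartheta=u^TI_Qu$, where
$$
I_Q=\sum_{m\le M_0}\frac{\pi_m}mE(\dot\ell_m+Q_m^Ty_m)^{\otimes2}+\Big(1-\sum_{m\le M_0}\pi_m\Big)E\,P\sigma_P^{\otimes2}.
$$
By Lemma 1, $\dot\ell_m+Q_m^Ty_m$ can be made arbitrarily close to $h_m^*$ in $L^2$.

Next, $EP|\gamma_P-a_P^T\psi|^2$ can be made arbitrarily small. To do so, enumerate $\mathcal F^p$ and let $\gamma_P$ be the first close approximation to $a_P^T\psi$, replaced by zero if its index is very large. Since $s_P=P\{\psi(a_P^T\psi)^T\}$, the score $\sigma_P$ is then close to $a_P^T\psi$ as well. Taking $M_0$ large, we can make $I_Q$ arbitrarily close to $j_*$.

*Step 3: convolution.* We use Bickel's characteristic function argument, which allows one-sided perturbations (compare van der Vaart, 1998, Theorem 25.20). Let $T_n$ be regular, and let $\varphi$ be the characteristic function of its limit law. Along a subsequence, $(n^{1/2}(T_n-\theta_0),\Delta_n)\xrightarrow{d}(Z,\Delta)$ under (H). By Le Cam's third lemma, for all $u$ and all $c\ge0$,
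$$
\varphi(\omega)=E\exp\{\mathrm i\omega^T(Z-u)+\vartheta^T\Delta-\tfrac12\vartheta^T\mathcal I\vartheta\}.
$$
The right side is an entire function of $\vartheta$ and is constant on a real open set. It is therefore constant for all complex $\vartheta$. Take $c=Qu$ and $u=-\mathrm iI_Q^{-1}\omega$, and put $\Delta_Q=(I,Q^T)\Delta$. Then
$$
\varphi(\omega)\exp(\tfrac12\omega^TI_Q^{-1}\omega)=E\exp\{\mathrm i\omega^T(Z-I_Q^{-1}\Delta_Q)\},
$$
so the left side is a characteristic function. Let $I_Q\to j_*$. By Lévy's continuity theorem, $\varphi(\omega)\exp(\tfrac12\omega^Tj_*^{-1}\omega)$ is a characteristic function too. ∎

### B.4 Proofs of Theorem 4 and Corollary 1

The bound $j_{cd}-j_m\le Cm^{-1/3}I$ follows from (3) and from (B1) with $t=\theta_0$ and $\delta=0$. Fix $u$. By the definition of a projection,
$$
m\,u^Tj_mu=\max_{h\in\mathcal L_m}\{2E(h\,u^Th_m^\circ)-Eh^2\}, \tag{B6}
$$
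and the unique maximizer is $h=u^Th_m^*$.

*Monotonicity.* We use the variance argument of Hoeffding (1948). Given $P$, decompose this maximizer into orthogonal components,
$$
h=\sum_{c=1}^m\sum_{|S|=c}h_c(W_S;P),
$$
and put $\sigma_c^2=Eh_c^2$. There is no constant term, and $h_1(w;P)=\beta_P^T\psi(w)$ for some vector $\beta_P$. Both facts hold for the sums (2) and pass to $L^2$ limits.

With $m+1$ observations, define $h^+=m^{-1}\sum_{i=1}^{m+1}h(W_{-i})\in\mathcal L_{m+1}$. Its components of order $c$ are $(m+1-c)h_c/m$. Therefore
$$
\frac{E(h^+u^Th_{m+1}^\circ)}{m+1}=u^Tj_mu,\qquad
\frac{E(h^+)^2}{m+1}=\frac1m\sum_c\binom mc\frac{m+1-c}m\sigma_c^2\le\frac{Eh^2}m=u^Tj_mu .
$$
By (B6), $u^Tj_{m+1}u\ge u^Tj_mu$. Equality forces $\sigma_c=0$ for all $c\ge2$. This proves (a).

*The first step is strict.* If $a_Pu$ is constant, then $u^Th_m^\circ\in\mathcal L_m$, and $u^Tj_mu=u^Tj_{cd}u$ for all $m$.

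Conversely, suppose that $u^Tj_2u=u^Tj_1u$, and put $c=(Ev_P)^{-1}Es_Pu$. Then $c^T\{\psi(W_1)+\psi(W_2)\}$ is the maximizer in (B6) for $m=2$. Its residual is orthogonal to $b(W_2)^T\psi(W_1)$ for every square-integrable $b$. This means that
$$
E\{(Pb)^T(s_Pu-v_Pc)\}=0.
$$
Take $b=-\tau^{-1}\psi(\cdot\,;\theta_0+\tau u)-\psi\psi^Tc$. As $\tau\to0$, we have $Pb\to s_Pu-v_Pc$ uniformly in $P$. Hence $s_Pu=v_Pc$, that is, $a_Pu=c$ almost surely.

*The later steps are strict.* Assume (C4)(i), and suppose that $u^Tj_{m+1}u=u^Tj_mu$ for some $m\ge2$. Then, for almost every $P$, the identity $h=\beta_P^T\sum_i\psi(W_i)$ holds $P^{\otimes m}$-almost everywhere, and hence $\mu^{\otimes m}$-almost everywhere.

The function $h$ does not depend on $P$, and $\psi$ has nonsingular covariance under $\mu$. So $\beta_P$ is constant. By (B6), $u^Tj_mu\le u^Tj_1u$. Monotonicity gives $u^Tj_2u=u^Tj_1u$, and $a_Pu$ is constant by the previous step. This proves (b). ∎

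*Proof of Corollary 1.* Theorem 1 and Proposition 2 show that (ii) implies (i).

Suppose that (ii) fails. Pass to a subsequence along which $K/n$ has a positive limit and every $\pi_{nm}$ converges. The limit of $K/n$ is $\sum_m\pi_m/m$, so some $\pi_m$ is positive. Theorem 4 then gives $j_*\le j_{cd}$ and $j_*\ne j_{cd}$.

An estimator satisfying (i) does so uniformly over arrays with given constants. Under each alternative constructed in B.3, $j_{cd,n}\xrightarrow{p}j_{cd}$, so its limit law is $\mathcal N(0,j_{cd}^{-1})$. Step 3 of B.3 uses only those alternatives and gives $j_{cd}^{-1}\ge j_*^{-1}$. This is a contradiction. ∎

### B.5 Proof of Theorem 5

*Part (a).* Let $X(w)$ list the entries of $\psi$, $\dot\psi$, $\psi\psi^T$, $\dot\psi\otimes\psi$ and $\psi\otimes\psi\otimes\psi$. By (C5), $P|X|^4\le C$. The expression
$$
v_P^{-1}s_Pu-v_P^{-1}P(\zeta_P\psi^T)v_P^{-1}P\psi
$$
defines a smooth function of the moment vector $PX$, with $P\psi$ regarded as a free coordinate. Multiply this function by a smooth cutoff that equals one near the compact set of moment vectors with $|PX|\le C$ and $v_P\ge c_0I$. This gives a compactly supported smooth function $F$ that does not depend on $G$. Because $P\psi=0$, differentiation gives
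$$
F(PX)=a_Pu,\qquad\dot F(PX)(X-PX)=v_P^{-1}\zeta_P^\perp=:\chi .
$$

Use the weights $b_i=F(\bar X_{-i})$ in (2), where $\bar X_{-i}$ is the average of $X$ over $W_{-i}$. Write $\psi_i=\psi(W_i)$ and condition on $P$. Then
$$
\sum_ib_i^T\psi_i-u^Th_m^\circ=\frac1{m-1}\sum_{i\ne l}\chi(W_l)^T\psi_i+\sum_iR_i^T\psi_i .
$$
Here $R_i=R(\bar X_{-i})$, and the Taylor remainder $R$ satisfies $|R(x)|\le C|x-PX|^2$ and $|\dot R(x)|\le C|x-PX|$. Since $P\chi=0$ and $P(\chi\psi^T)=0$, the first sum has second moment $m\kappa_u(P)/(m-1)$.

In the second sum, each squared term has mean $O(m^{-2})$. For the cross terms, let $R_1'$ be $R_1$ with $W_2$ replaced by an independent copy. Let $R_2'$ be $R_2$ with $W_1$ replaced by an independent copy. Because $\psi_1$ and $\psi_2$ are centred,
$$
E(R_1^T\psi_1\,R_2^T\psi_2)=E\{(R_1-R_1')^T\psi_1\,(R_2-R_2')^T\psi_2\}.
$$
By the Cauchy–Schwarz inequality and the bound on $\dot R$, this is at most $CE|R_1-R_1'|^2=O(m^{-3})$ in absolute value. So the second sum has second moment $O(m^{-1})$. Integrating over $G$ and using (3) proves (a).

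*Part (b).* We adapt the van Trees argument (Gill and Levit, 1995). We may assume that $\kappa_u(P_0)>0$.

Bounded functions are dense in any closed subspace of $L^2(P_0)$ of finite codimension. We can therefore choose a bounded $\mathbb R^p$-valued function $g$ with $P_0g=0$ and $P_0(\psi g^T)=0$, as close as we wish to $v_{P_0}^{-1}\zeta_{P_0}^\perp$. Put $P_\tau=(1+\tau^Tg)P_0$. Let $\tau$ have a smooth symmetric density $\varpi$ with small compact support and finite Fisher information. The law $G$ of $P_\tau$ has the stated support and mean, and it satisfies (C4) with $\mu=P_0$.

Let a subscript $\tau$ refer to $P_\tau$. Define
$$
S=\sum_i\psi(W_i),\qquad\ell=\sum_i\frac{g(W_i)}{1+\tau^Tg(W_i)},\qquad Y=S^T\Big\{\ell+\frac{\dot\varpi(\tau)}{\varpi(\tau)}\Big\}.
$$
The factor in braces is the gradient in $\tau$ of the log joint density. Integration by parts in $\tau$ shows that $Y$ is orthogonal to every square-integrable function of the observations, and in particular to $h_m^*$. It also gives
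$$
E(Y\,u^Th_m^\circ)=-\sum_lE\{S_lS^T\partial_l(a_\tau u)\}=-m\,E\,P_0(g^T\zeta_\tau).
$$
The last equality uses $v_\tau\partial_l(a_\tau u)=P_0(g_l\zeta_\tau)$.

Given $\tau$, the summands of $S$ and $\ell$ are centred, and they are uncorrelated because $P_0(\psi g^T)=0$. The part of $Y$ that involves $\varpi$ has second moment $O(m)$. Hence
$$
EY^2=m^2\,E\,P_0\Big\{\frac{g^Tv_\tau g}{1+\tau^Tg}\Big\}+o(m^2).
$$
By (3) and the Cauchy–Schwarz inequality, $m\,u^T(j_{cd}-j_m)u\ge\{E(Y\,u^Th_m^\circ)\}^2/EY^2$. Therefore
$$
\liminf_{m\to\infty}m\,u^T(j_{cd}-j_m)u\ge\frac{\{E\,P_0(g^T\zeta_\tau)\}^2}{E\,P_0\{g^Tv_\tau g/(1+\tau^Tg)\}} .
$$
As the support of $\varpi$ shrinks, the right side tends to $\{P_0(g^T\zeta_{P_0}^\perp)\}^2/P_0(g^Tv_{P_0}g)$. This ratio tends to $\kappa_u(P_0)$ as $g\to v_{P_0}^{-1}\zeta_{P_0}^\perp$. ∎

### B.6 Proofs of Propositions 1 and 2

*Proposition 1.* Put $\tilde a_i=E(v_P\mid W_{-i})^{-1}E(s_P\mid W_{-i})$, which is bounded. Applying the involution to one observation preserves the joint law and the $\sigma$-field generated by that observation. So it leaves each $\tilde a_i$ unchanged almost surely.

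We show that $\sum_i(a_P-\tilde a_i)^T\psi(W_i)$ is orthogonal to $b(W_{-1})^T\psi(W_1)$ for every bounded $b$. The term with $i=1$ contributes $E\{(s_P-v_P\tilde a_1)^Tb\}=0$. Each product with $i\ne1$ changes sign when $W_1$ is replaced by $W_1^*$, so it has mean zero. The same argument applies to the other coordinates.

Thus $h_m^*=\sum_i\tilde a_i^T\psi(W_i)$, and
$$
j_m=m^{-1}E\{h_m^*(h_m^\circ)^T\}=E(\tilde a_m^Ts_P)=E(\tilde s^T\tilde v^{-1}\tilde s).\qquad∎
$$

*Proposition 2.* By (C2), clipping changes each mean by at most $Cn^{-1/2}$. The grid has polynomially many points. By Bernstein's inequality and a union bound, with probability tending to one the clipped average is within $Cn^{-1/2}\log n$ of $n^{-1}\sum_kn_k\lambda_k$ at every grid point. Compare $\tilde\theta$ with the grid point nearest to $\theta_0$. Conditions (C1) and (C3) give
$$
c_0|\tilde\theta-\theta_0|\le C\delta/\log n+Cn^{-1/2}\log n=o(\delta).\qquad∎
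$$
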